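\documentclass[11pt,reqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\triangleq}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
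\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dom}{dom}

\title{Half a derivative per measurement:\\ sharp regularity of stochastic bilevel optimization for inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning the parameters of a variational reconstruction method is a stochastic bilevel problem. When the regularizer is non-smooth, its hyperobjective is usually treated as a general Lipschitz function, and algorithms are only guaranteed to reach relaxed stationary points. We prove that Gaussian measurement noise makes the hyperobjective far more regular, even if the inverse problem is severely underdetermined. For strongly convex regularizers, which may contain constraints and non-smooth terms with learned weights, and for almost every forward operator with $m\geq2$ rows, the expectation of a Lipschitz loss has Sobolev regularity of every order below $(m+1)/2$. For a measurable loss the threshold is $(m-1)/2$. Both thresholds are optimal and independent of the number of unknowns. Exceptional operators cannot be included: an operator with a large enough kernel admits every Lipschitz function as a hyperobjective, up to a constant. We also find the optimal regularity for resampled Gaussian operators, and prove real analyticity for injective ones. As a consequence, a fixed number of hyperparameters can be learned to global accuracy $\eps$, and to unrelaxed $\eps$-stationarity, with $\eps^{-2-O(1/m)}$ inexact reconstructions and no derivatives.
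\end{abstract}

\section{Introduction}\label{sec:intro}
A linear inverse problem asks for an unknown $X\in\R^N$, given measurements
\begin{equation}\label{eq:data}
d=KX+\sigma Z,\qquad K\in\R^{m\times N},\quad Z\sim\mathsf N(0,I_m),\quad\sigma>0.
\end{equation}
Often $m$ is much smaller than $N$. A variational method supplies the missing information through a convex regularizer $R_y$, which depends on hyperparameters $y\in\R^n$. Bilevel learning \cite{KP,ER,SWL} selects $y$ by solving
\begin{equation}\label{eq:SBL}
\begin{split}
&\min_y\ \Psi(y)\eqdef h_K(y)+\varphi(y),\qquad h_K(y)\eqdef\Ex[F(x^*(y),X)],\\
&x^*(y)=\argmin_{x\in\R^N}\big\{\tfrac12|Kx-d|^2+R_y(x)\big\}.
\end{split}
\end{equation}
Here $F$ is a loss, $\varphi$ is a convex penalty, and the expectation is over $X$ and $Z$. The regularity of the \emph{hyperobjective} $h_K$ decides which notions of solution are attainable and at what cost. In this paper we determine that regularity.

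\begin{example}[Total variation]\label{ex:TV}
A typical regularizer is
\[
R_y(x)=\iota_{\{x\geq0\}}(x)+\tfrac{y_1}{2}|x|^2+y_2\,\mathrm{TV}(x)+y_3\|\mathsf Wx\|_1,
\]
where $\iota$ is the convex indicator, $\mathrm{TV}$ is the unsmoothed total variation and $\mathsf W$ is a wavelet transform. For fixed data, $y\mapsto x^*(y)$ has kinks where an edge appears or a constraint becomes active. The loss may be the squared error, or a discontinuous score such as the number of wrongly segmented pixels.
\end{example}

\subsection{Challenges and related literature}
Our starting point is the work of Staudigl, Weissmann and van Leeuwen \cite{SWL}. They model $h_K$ as a Lipschitz function, convolve it with a Gaussian in $y$, and apply a zeroth-order proximal method. This gives a $(\delta,\eps)$-Goldstein stationary point, at which a convex combination of subgradients from a $\delta$-ball is $\eps$-small, after roughly $\delta^{-2}\eps^{-4}$ iterations. They stress that their lower level is solved separately for each realization of the data. This means that $h_K$ already contains a Gaussian average, and one can ask how much smoothing it provides.

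The obstacle is the kernel of $K$. The optimality condition of the lower level is
\[
K^\top(d-Kx)\in\partial R_y(x).
\]
Noise moves the left side only within the $m$-dimensional range of $K^\top$, while $y$ can move the right side in any direction. Given $X$, the reconstruction lies on a set of dimension at most $m$ that moves with $y$. Its laws at two nearby parameters can be mutually singular, so there is no likelihood ratio to differentiate.

\paragraph{Stochastic bilevel and zeroth-order optimization}
For general Lipschitz functions, $\eps$-stationary points cannot be found in finite time \cite{ZLJSJ}. Goldstein points can be found with $O(n\delta^{-1}\eps^{-3})$ noisy function values \cite{KS}, also for composite objectives \cite{LTY}. Ebner et al.\ \cite{ESTW} develop variance reduction with inexact reconstructions for the finite-sum version of \eqref{eq:SBL}, again in the Lipschitz model. Baumann, G\"ottlich and Weissmann \cite{BGW} obtain global guarantees on a finite parameter set by adopting a Gaussian process prior for the hyperobjective.

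\paragraph{Smoothing by noise}
For structured regularizers, the solution map is known to be smooth outside a null set \cite{VDFPD,FS}. This does not control higher derivatives of its expectation. Random linear perturbations of the lower level have been used to obtain differentiability \cite{BBTCVB,KTZLH}, but these perturbations act in all $N$ directions.

Our proofs build on two existing ideas. The first is to compute the density of a minimizer by solving its optimality condition for the randomness. This underlies the Kac--Rice formula \cite{AW}, objective perturbation \cite{CMS} and estimator augmentation \cite{Zhou,TPMBT}. The second is to prove smoothness for almost every member of a family by averaging a squared Sobolev norm, as in the projection theorems of Peres and Schlag \cite{PS}. The exponent $(m-1)/2$ is familiar from Radon transforms over linear subspaces \cite{Str}. In our problem the subspaces are replaced by sets that are only Lipschitz and depend non-smoothly on $y$, and convexity has to compensate for this. To our knowledge, the regularity theorems below are new.

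\subsection{Main contributions and outline}
Put $\alpha=1$ for Lipschitz losses, including the squared error, and $\alpha=0$ for measurable losses.
\begin{enumerate}
\item Our main result is that $h_K\in H^s_{\rm loc}$ for almost every $K$ and all $s<\frac{m-1}{2}+\alpha$ (Theorem~\ref{th:main}). In particular, the mean squared error is of class $C^k$ once $m\geq n+2k$.
\item The Sobolev threshold is optimal (Theorem~\ref{th:sharp}). Moreover, ``almost every'' cannot be replaced by ``every'': in the worst case, the Lipschitz model of \cite{SWL} is exact (Theorem~\ref{th:universal}).
\item If a Gaussian operator is drawn anew for each sample, the optimal order of smoothness is $m+\alpha$ (Theorems~\ref{th:resampled} and~\ref{th:sharp}). If $K$ is injective, $h_K$ is real analytic (Theorem~\ref{th:injective}).
\item For fixed $n$, a derivative-free method finds a global $\eps$-minimizer that is also $\eps$-stationary, using $\eps^{-2-O(n/m)}$ inexact lower level solves (Theorem~\ref{th:complexity}). The exponent $2$ cannot be lowered.
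\end{enumerate}
Sections~\ref{sec:prelim} and~\ref{sec:problem} contain notation and assumptions. Section~\ref{sec:law} computes the joint law of two reconstructions that share one operator, and Section~\ref{sec:under} derives the regularity theorems from it. Section~\ref{sec:injective} treats injective operators and Section~\ref{sec:complexity} gives the complexity bound. Technical proofs and counterexamples are in the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\kappa(P)\eqdef\min_{|u|=1}|Pu|$. Transposes of complex matrices are taken without conjugation. A \emph{box} $Q\subset\R^n$ is a product of compact intervals of positive length. We set $\Delta_tf(y)\eqdef f(y+t)-f(y)$ and $Q_t\eqdef\{y\in Q:y+t\in Q\}$, and write $\partial_t$ for the derivative along $t\in\R^n$.

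We use the standard description of smoothness by differences \cite{Dispa,Triebel}.
\begin{lemma}\label{lem:besov}
Let $f$ be a bounded Borel function on a box $Q$, let $k\in\mathbb N$ and $0<s<k$.
\begin{itemize}
\item[(a)] The squared Sobolev norm $\|f\|^2_{H^s(Q)}$ is equivalent to
\[
\int_Q|f|^2\dd y+\int_{\R^n}\int_{Q_{kt}}|\Delta_t^kf(y)|^2\dd y\,\frac{\mathrm dt}{|t|^{n+2s}}.
\]
\item[(b)] If $s$ is an integer and $|\Delta^k_tf(y)|\leq C|t|^s$ for all $t$ and all $y\in Q_{kt}$, then $f\in C^{s-1,\vartheta}$ in the interior of $Q$, for every $\vartheta<1$.
\end{itemize}
\end{lemma}
No modification on a null set is needed in (b). Indeed, for any interior $y$ one can let $t\to0$ in such a way that $y+t,\dots,y+kt$ avoid that set.

Constants $c,C>0$ may change from line to line. They may depend on the dimensions, on $Q$, and on the fixed ingredients of the model. They never depend on $y\in Q$, on $t$, or on a realization of a random variable.

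\section{Problem Formulation}\label{sec:problem}
\subsection{The hyperobjective program}
We allow an additional random linear term in the lower level, and from now on define $h_K$ through
\begin{equation}\label{eq:LL}
x^*(y)\eqdef\argmin_x\big\{\tfrac12|Kx-d|^2+R_y(x)-\langle b,x\rangle\big\},\qquad
R_y(x)\eqdef r_0(x)+\sum_{i=1}^ny_ir_i(x)+g(x,y).
\end{equation}
The parameter ranges over an open convex set $\Y\subset(0,\infty)^n$.

\begin{assumption}\label{ass:data}
The pair $(X,b)\in\R^N\times\R^N$ is independent of $Z$ and has finite moments of all orders.
\end{assumption}

\begin{assumption}\label{ass:reg}
\leavevmode
\begin{itemize}
\item[(a)] The function $r_0:\R^N\to(-\infty,\infty]$ is closed, convex and proper. For $i\geq1$, $r_i$ is convex and $|r_i(x)|\leq C(1+|x|^2)$.
\item[(b)] For $y\in\Y$, $g(\cdot,y)$ is convex and $C^2$, with $g(0,y)=0$. There is a complex neighbourhood $\mathcal U$ of $\Y$ such that $\nabla_xg$ and $\nabla^2_xg$ extend continuously to $\R^N\times\mathcal U$ and are holomorphic in $y$. Locally uniformly on $\mathcal U$, $|\nabla_xg|\leq C(1+|x|)$ and $\|\nabla_x^2g\|\leq C$.
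\item[(c)] At least one of $r_0,\dots,r_n$ is strongly convex.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:loss}
The loss is Borel and $|F(x,X)|\leq C(1+|x|+|X|)^q$ for some $q\geq1$. We then say that it has \emph{type} $\alpha=0$. It has type $\alpha=1$ if, in addition,
\[
|F(x,X)-F(\tilde x,X)|\leq C(1+|x|+|\tilde x|+|X|)^q\,|x-\tilde x|.
\]
\end{assumption}

These assumptions hold throughout. They cover Example~\ref{ex:TV} with $g=0$. The term $g$ allows for nonlinear parameters, such as the smoothing parameter of the total variation learned in \cite{ER,SWL}. The law of $X$ may be the empirical measure of a training set, provided the noise is drawn afresh.

\begin{remark}\label{rem:extra}
Suppose there are further measurements $d_0$, taken with an arbitrary operator $A$ such as a discrete Radon transform. Their fidelity term $\frac12|Ax-d_0|^2$ is included by adding $\frac12|Ax|^2$ to $r_0$ and setting $b=A^\top d_0$. Thus $K$ need only represent $m$ rows of the full measurement system. The other rows need not be generic, and their noise need not be Gaussian.
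\end{remark}

\subsection{Reduction to smooth regularizers}\label{sec:reduction}
Put $T\eqdef1+|K|+|X|+|b|+|d|$.

\begin{lemma}\label{lem:approx}
There are smooth convex functions $r_0^j,\dots,r_n^j$, $j\in\mathbb N$, where $r_i^j$ is a mollification of $r_i$ for $i\geq1$, with the following properties. Let $R_y^j$ and $x^j(y)$ be the corresponding regularizers and solutions. On each box $Q\subset\Y$, with constants independent of $j$:
\begin{itemize}
\item[(a)] $R_y^j$ is $\mu$-strongly convex for some $\mu>0$;
\item[(b)] $|\nabla r_i^j(x)|\leq C(1+|x|)$ for $i\geq1$, and $|x^j(y)|+|d-Kx^j(y)|\leq CT$;
\item[(c)] $x^j(y)\to x^*(y)$ for all $(y,K,d,b)$.
\end{itemize}
For a fixed injective $K$, (b) and (c) hold without Assumption~\ref{ass:reg}(c).
\end{lemma}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

We call the problem with regularizer $R^j_y$ the \emph{smooth case}, and omit the index $j$. Its Hessians are in general unbounded as $j\to\infty$. However, convexity bounds their \emph{relative} change. Let $y\in Q$, let $z\in\mathbb C^n$ with $|z|\leq c$, and let $M$ be a real symmetric matrix with $M\succeq\nabla^2R_y(x)$ and $M\succeq\mu I$. Since $0\preceq y_i\nabla^2r_i(x)\preceq M$, Lemma~\ref{lem:approx} and Cauchy's estimates for $g$ give
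\begin{align}
|\nabla R_{y+z}(x)-\nabla R_y(x)|&\leq C|z|(1+|x|),\label{eq:grad}\\
\big\|M^{-1/2}\big(\nabla^2R_{y+z}(x)-\nabla^2R_y(x)\big)M^{-1/2}\big\|&\leq C|z|,\label{eq:hess}
\end{align}
uniformly in $j$. Here and below, $\nabla R_y$ and $\nabla^2R_y$ are derivatives in $x$. For a unit vector $e\in\R^n$, implicit differentiation gives
\begin{equation}\label{eq:implicit}
\partial_ex(y)=-\big(K^\top K+\nabla^2R_y(x)\big)^{-1}(\partial_e\nabla R_y)(x),\qquad x=x(y).
\end{equation}
Hence $x^j$, and therefore $x^*$, is $CT$-Lipschitz on $Q$. In particular, $h_K$ is continuous when $\alpha=1$.

\section{The joint law of two reconstructions}\label{sec:law}
A change of $y$ cannot be absorbed by the data alone. It can be absorbed by the data together with a rank-one change of $K$, in such a way that the solution and its residual stay fixed. A rank-two change does the same for two problems at once, provided their residuals are linearly independent. Two problems are what we need to compute a second moment over $K$.

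In this section we work in the smooth case. Let $K=\bar K+\varsigma\Gamma$, where $\bar K$ and $\varsigma>0$ are fixed and $\Gamma$ has independent standard Gaussian entries. Fix $\ell\in\{1,2\}$ with $\ell\leq m$. For $a=1,\dots,\ell$, let $(X^a,b^a,Z^a)$ be independent copies of $(X,b,Z)$, independent of $K$, and put $d^a=KX^a+\sigma Z^a$. Now $T$ stands for $1+|K|+\sum_a(|X^a|+|b^a|+|d^a|)$. Given $(X^a,b^a)_a$, the pair $(K,\bd)$ with $\bd=(d^a)_a$ has density
\[
\pi(K,\bd)=c\exp\Big(-\frac{\tr[(K-\bar K)^\top(K-\bar K)]}{2\varsigma^2}-\sum_a\frac{(d^a-KX^a)^\top(d^a-KX^a)}{2\sigma^2}\Big).
\]

\subsection{A change of variables}
For $\by=(y^a)_a\in Q^\ell$, let $x^a$ solve \eqref{eq:LL} with inputs $(y^a,K,d^a,b^a)$, and let $p^a\eqdef d^a-Kx^a$. Write $\bx=(x^a)_a$. Let $P\in\R^{m\times\ell}$ have columns $p^a$, and let $V_\by(\bx)\in\R^{N\times\ell}$ have columns $\nabla R_{y^a}(x^a)-b^a$. The optimality conditions read
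\begin{equation}\label{eq:KKT}
K^\top P=V_\by(\bx).
\end{equation}
For $P$ of rank $\ell$, choose in a Borel way a matrix $O(P)\in\R^{m\times(m-\ell)}$ whose columns form an orthonormal basis of $\ker P^\top$. Put $W\eqdef O(P)^\top K$.

We use $\omega\eqdef(\bx,P,W)$ as coordinates. For any such $\omega$ with $\rank P=\ell$, define
\[
K_\by\eqdef P(P^\top P)^{-1}V_\by(\bx)^\top+O(P)W,\qquad
d^a_\by\eqdef K_\by x^a+p^a,\qquad
M^a_\by\eqdef K_\by^\top K_\by+\nabla^2R_{y^a}(x^a).
\]
The matrix $K_\by$ satisfies \eqref{eq:KKT}. So $x^a$ is the solution and $p^a$ the residual for the inputs $(y^a,K_\by,d_\by^a,b^a)$. Let $T_\by(\omega)$ be the corresponding value of $T$.

\begin{lemma}\label{lem:density}
Given $(X^a,b^a)_a$, the random variable $\omega$ has Lebesgue density
\[
\rho_\by(\omega)=\det(P^\top P)^{-N/2}\,\pi(K_\by,\bd_\by)\prod_{a=1}^\ell\det M^a_\by .
\]
\end{lemma}
\begin{proof}
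See Appendix~\ref{app:density}.
\end{proof}

The coordinates degenerate when $\kappa(P)$ is small. The probability of this event produces all the exponents in this paper.

\begin{lemma}\label{lem:small}
For every $q'\geq0$ there is $C$ such that, for all $\tau>0$ and $\by\in Q^\ell$,
\[
\Ex\big[T^{q'}\one\{\kappa(P)\leq\tau\}\big]\leq C\tau^{m-\ell+1}.
\]
\end{lemma}
\begin{proof}
Condition on $K$ and $(X^a,b^a)_a$, and put $T_0=1+|K|+\sum_a(|X^a|+|b^a|)$. For each $a$, the map from $d$ to $p$ has the inverse
\[
p\mapsto p+K(\nabla R_y)^{-1}(K^\top p+b).
\]
Its Jacobian $I+K(\nabla^2R_y)^{-1}K^\top$ lies between $I$ and $(1+|K|^2/\mu)I$. Consider the event $l-1\leq|(Z^a)_a|<l$, where $l\in\mathbb N$. Restricted to this event, the law of $P$ has density at most $CT_0^{2m\ell}\exp(-(l-1)^2/2)$. By Lemma~\ref{lem:approx}(b), on this event we also have $T+|P|\leq L\eqdef ClT_0^2$.

The set $\{|P|\leq L,\ \kappa(P)\leq\tau\}$ has volume at most $CL^{m+1}\tau^{m-\ell+1}$. For $\ell=1$ this is clear. For $\ell=2$, one column lies within distance $\sqrt2\tau$ of the span of the other, and the bound follows from Fubini's theorem. Multiply the density bound, the volume bound and $L^{q'}$, and sum over $l$. The result is at most $C\tau^{m-\ell+1}$ times a power of $T_0$, which is integrable.
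\end{proof}

\subsection{Derivatives of the density}
Let $\Phi(x,X,K,y)$ be one of the following functions:
\begin{equation}\label{eq:Phi}
F(x,X),\qquad\text{or}\qquad-\nabla_xF(x,X)^\top\big(K^\top K+\nabla^2R_y(x)\big)^{-1}(\partial_e\nabla R_y)(x).
\end{equation}
In the second case $e$ is a unit vector, and $F$ has type $1$ and is $C^1$ in $x$. Define
\[
\Theta_\by(\omega)\eqdef\rho_\by(\omega)\prod_{a=1}^\ell\Phi(x^a,X^a,K_\by,y^a).
\]
Since $\bx$ is now a coordinate, differentiating in $\by$ never moves the argument of $F$ or of any $r_i$. Write $\partial_{t,a}$ for the derivative along $t$ in the variable $y^a$.

\begin{lemma}\label{lem:cauchy}
For each $k\geq0$ there are $C$ and $q'$ such that, for all $\by\in Q^\ell$, $t\neq0$ and $\omega$,
\[
\big|\partial_{t,1}^k\cdots\partial_{t,\ell}^k\,\Theta_\by(\omega)\big|\leq C\Big(\frac{|t|}{\min\{1,\kappa(P)\}}\Big)^{k\ell}\,T_\by(\omega)^{q'}\rho_\by(\omega).
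\]
\end{lemma}
\begin{proof}
Fix $\omega$ and $\by$, and write $T=T_\by(\omega)$. By Lemma~\ref{lem:approx}(b), $|x^a|\leq CT$. Replace $\by$ by $\by+\bz$, where $\bz$ is complex and
\[
|\bz|\leq\varrho\eqdef c_0\min\{1,\kappa(P)\}\,T^{-4},
\]
with a small constant $c_0$. By \eqref{eq:grad} and $\|P(P^\top P)^{-1}\|=1/\kappa(P)$, the matrix $K_\by$ changes by at most $Cc_0T^{-3}$. Hence the vector
\[
d^a_\by-K_\by X^a=K_\by(x^a-X^a)+p^a
\]
changes by at most $Cc_0T^{-2}$. At $\bz=0$ this vector has norm at most $T^2$, and $|K_\by-\bar K|\leq CT$. So the exponent of $\pi$ changes by at most $C$.

Next, $K_\by^\top K_\by$ changes by at most $Cc_0$. Together with \eqref{eq:hess} for $M=M^a_\by$, this gives
\[
M^a_{\by+\bz}=M^{1/2}(I+E)M^{1/2},\qquad\|E\|\leq Cc_0\leq\tfrac12.
\]
Therefore $|\det M^a_{\by+\bz}|\leq(3/2)^N\det M^a_\by$ and $\|(M^a_{\by+\bz})^{-1}\|\leq2/\mu$. Also $|\partial_e\nabla R_{y^a+z^a}(x^a)|\leq CT$. It follows that $\bz\mapsto\Theta_{\by+\bz}(\omega)$ is holomorphic on $|\bz|<\varrho$ and bounded there by $CT^{(q+1)\ell}\rho_\by(\omega)$. Cauchy's estimates give the claim with $q'=(q+1+4k)\ell$.
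\end{proof}

\section{Regularity analysis for the underdetermined case}\label{sec:under}
We return to general regularizers. The following estimate contains both of our positive results. It requires no relation between $m$ and $N$.

\begin{proposition}\label{prop:diff}
Let $K=\bar K+\varsigma\Gamma$, let $F$ have type $\alpha$, and let $\ell\in\{1,2\}$ with $\ell\leq m$. For every box $Q\subset\Y$ there is $C$ such that
\begin{equation}\label{eq:diff}
\Big|\Ex_K\big[(\Delta_t^{m+1+\alpha}h_K(y))^\ell\big]\Big|\leq C|t|^{m-\ell+1+\alpha\ell}\qquad\text{for all }t\text{ and all }y\in Q_{(m+1+\alpha)t}.
\end{equation}
\end{proposition}
\begin{proof}
Put $k=m+1$ and consider first the smooth case. For $\Phi$ as in \eqref{eq:Phi}, let $\phi_K(y)\eqdef\Ex[\Phi(x(y),X,K,y)\mid K]$. The $\ell$ problems are independent given $K$, so Lemma~\ref{lem:density} yields
\[
\Ex_K\prod_{a=1}^\ell\phi_K(y^a)=\Ex\int\Theta_\by(\omega)\dd\omega.
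\]
The expectation on the right is over $(X^a,b^a)_a$. Apply $\Delta^k_t$ in each variable $y^a$, and then set every $y^a$ equal to $y\in Q_{kt}$. The left side becomes $\Ex_K[(\Delta_t^k\phi_K(y))^\ell]$. On the right, split the domain of integration into $\{\kappa(P)\leq|t|\}$ and its complement. These sets do not depend on $\by$.

On the first set, bound each term of the difference separately. Lemma~\ref{lem:cauchy} with no derivatives and Lemma~\ref{lem:small} bound the contribution by $C|t|^{m-\ell+1}$.

On the second set, use in each variable the identity
\[
\Delta_t^kf(y)=\int_{[0,1]^k}\partial_t^kf\big(y+(u_1+\dots+u_k)t\big)\dd u.
\]
By Tonelli's theorem and Lemmas~\ref{lem:cauchy} and~\ref{lem:density}, the contribution is at most
\[
C\sup_{\by\in Q^\ell}\Ex\Big[T^{q'}\Big(\frac{|t|}{\min\{1,\kappa(P)\}}\Big)^{k\ell}\one\{\kappa(P)>|t|\}\Big]
\leq C|t|^{k\ell}+C\sum_{l\geq0}2^{-lk\ell}\big(2^{l+1}|t|\big)^{m-\ell+1}.
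\]
Here we applied Lemma~\ref{lem:small} on the shells $2^l|t|<\kappa(P)\leq2^{l+1}|t|$. Since $k\ell>m-\ell+1$ and $|t|$ is bounded, we conclude that
\begin{equation}\label{eq:phi}
\big|\Ex_K[(\Delta^k_t\phi_K(y))^\ell]\big|\leq C|t|^{m-\ell+1}.
\end{equation}
With $\Phi=F$, this is \eqref{eq:diff} for $\alpha=0$. If $\alpha=1$ and $F$ is $C^1$ in $x$, take the second function in \eqref{eq:Phi} with $e=t/|t|$. Then $\phi_K=\partial_eh_K$ by \eqref{eq:implicit} and dominated convergence, so
\[
\Delta_t^{k+1}h_K(y)=|t|\int_0^1\Delta_t^k\phi_K(y+ut)\dd u.
\]
Now \eqref{eq:diff} follows from \eqref{eq:phi}, by linearity if $\ell=1$ and by Jensen's inequality if $\ell=2$.

It remains to remove the smoothness assumptions. The constant is independent of $j$, and depends on $F$ only through the constants in Assumption~\ref{ass:loss}. For $\alpha=1$, mollifying $F$ in $x$ removes the $C^1$ requirement. If $F$ is continuous in $x$, Lemma~\ref{lem:approx} and dominated convergence let us send $j\to\infty$. Finally, let $\alpha=0$ and fix the growth bound in Assumption~\ref{ass:loss}. The losses that obey this bound and satisfy \eqref{eq:diff} include all continuous ones, and their class is closed under pointwise limits of sequences. It therefore contains every Borel loss that obeys the bound.
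\end{proof}

\subsection{Fixed forward operator}
\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:data}--\ref{ass:loss} hold with a loss of type $\alpha$, and let $m\geq2$. For Lebesgue-almost every $K\in\R^{m\times N}$,
\[
h_K\in H^s_{\rm loc}(\Y)\qquad\text{for all }s<\frac{m-1}{2}+\alpha.
\]
In particular, if $\alpha=1$ and $m\geq n+2k$, then $h_K\in C^k(\Y)$ for almost every $K$.
\end{theorem}
\begin{proof}
Let $K$ be Gaussian, let $Q\subset\Y$ be a box, and let $0<s<\frac{m-1}2+\alpha$. On $Q$ we have $|h_K|\leq C(1+|K|)^q$. Lemma~\ref{lem:besov}(a), Tonelli's theorem and Proposition~\ref{prop:diff} with $\ell=2$ give
\[
\Ex_K\|h_K\|_{H^s(Q)}^2\leq C+C\int_{|t|\leq\operatorname{diam}Q}|t|^{m-1+2\alpha-2s-n}\dd t<\infty.
\]
Take countably many boxes and exponents, and note that the law of $K$ is equivalent to Lebesgue measure. For the last claim, $m\geq n+2k$ allows a choice of $s>k+n/2$. Since $h_K$ is continuous, the Sobolev embedding applies to $h_K$ itself.
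\end{proof}

\subsection{Resampled forward operator}
In compressed sensing and in regression with random design, the operator can be part of the sample. The hyperobjective is then $\bar h\eqdef\Ex_Kh_K$, and each measurement contributes a full derivative.

\begin{theorem}\label{th:resampled}
Let $K=\bar K+\varsigma\Gamma$ with $m\geq1$, and let the loss have type $\alpha$. Then $\bar h\in C^{m+\alpha-1,\vartheta}_{\rm loc}(\Y)$ for every $\vartheta<1$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:diff} with $\ell=1$ states that $|\Delta_t^{m+1+\alpha}\bar h(y)|\leq C|t|^{m+\alpha}$. Apply Lemma~\ref{lem:besov}(b).
\end{proof}

\subsection{Optimality}
\begin{theorem}\label{th:sharp}
Let $n=1$, $\Y=(0,\infty)$ and $\alpha\in\{0,1\}$.
\begin{itemize}
\item[(a)] For $2\leq m<N$, there is a problem satisfying Assumptions~\ref{ass:data}--\ref{ass:loss}, with a loss of type $\alpha$, such that for almost every $K$ we have $h_K\notin H^s_{\rm loc}(\Y)$ whenever $s>\frac{m-1}2+\alpha$.
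\item[(b)] For all $m$, $N$, $\bar K$ and $\varsigma$, there is such a problem with $\bar h\notin C^{m+\alpha}(\Y)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

The null set in Theorem~\ref{th:main} depends on the problem. If the regularizer is adapted to the kernel, noise need not smooth at all.

\begin{theorem}\label{th:universal}
Let $\dim\ker K\geq n+1$, and let $f$ be any Lipschitz function on a box $Q\subset(0,\infty)^n$. There is a problem satisfying Assumptions~\ref{ass:data}--\ref{ass:loss}, with $F(x,X)=|x-X|^2$, such that $h_K-f$ is constant on $Q$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:universal}.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} gives $C^1$ regularity when $n\leq m-2$. For $n=m$ this can fail on an open set of operators. Take $X=b=0$, $x=(x_1,x')\in\R\times\R^m$, $F=|x_1|$, and
\[
R_y(x)=\tfrac12(x_1-\langle y,x'\rangle)^2+\tfrac12|x'|^2
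\]
on a bounded $\Y$. This fits Assumption~\ref{ass:reg} with $r_0$ a small multiple of $|x|^2$ and $g=R_y-r_0$. Write $K=(v,K')$. Then \eqref{eq:KKT} gives $x_1^*=\langle u(y),p\rangle$ with $u(y)=(1+|y|^2)v+K'y$. Since $p$ is a centred nondegenerate Gaussian, $h_K$ is locally comparable to $|u|$. So $h_K$ is not differentiable at a nondegenerate zero of $u$. Any $\bar y\in\Y$ with $|\bar y|\neq1$ is such a zero for $K'=I$ and $v=-\bar y/(1+|\bar y|^2)$, and the zero persists when $K$ is perturbed.
\end{remark}

\section{The injective case}\label{sec:injective}
For injective $K$, as in denoising, the data alone can absorb a change of $y$. No operator has to be excluded.

\begin{theorem}\label{th:injective}
Let $K$ be injective and let the loss have type $0$. Assumption~\ref{ass:reg}(c) may be omitted.
\begin{itemize}
\item[(a)] If $\Ex\exp(c|X|^2+c|b|^2)<\infty$ for some $c>0$, then $h_K$ is real analytic on $\Y$.
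\item[(b)] Let $g=0$. Suppose that $(r_1,\dots,r_n):\R^N\to\R^n$ is $G$-Lipschitz, and that each $r_i$ with $i\geq1$ depends on at most $\nu\geq1$ linear functionals of $x$. Then $h_K$ extends holomorphically to $(0,\infty)^n+\ii\R^n$, and
\begin{equation}\label{eq:tube}
|h_K(y+\ii\zeta)|\leq\Ex|F(x^*(y),X)|\,\exp\Big(\frac{G^2|\zeta|^2}{2\sigma^2\kappa(K)^2}+\frac\nu2\sum_{i=1}^n\frac{\zeta_i^2}{y_i^2}\Big).
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Consider the smooth case. Put $\Sigma=K^\top K$, $M_y(x)=\Sigma+\nabla^2R_y(x)$ and
\[
w_y(x)=\Sigma^{-1/2}\big(\Sigma(x-X)+\nabla R_y(x)-b\big).
\]
The map $w_y$ is a diffeomorphism, and the optimality condition reads $w_y(x)=\sigma\Sigma^{-1/2}K^\top Z$. The right side has law $\mathsf N(0,\sigma^2I_N)$. So, given $(X,b)$, the solution has density
\[
\rho_y(x)=c\exp\big(-w_y^\top w_y/(2\sigma^2)\big)\det M_y(x).
\]

(a) Apply \eqref{eq:grad} and \eqref{eq:hess} with $\mu=\kappa(K)^2$. For $y\in Q$ and small complex $z$,
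\[
|\rho_{y+z}(x)|\leq C\rho_y(x)\exp\big(C|z|(1+|x|+|w_y(x)|)^2\big).
\]
At the solution, $|x|+|w_y(x)|\leq C(1+|X|+|b|+|Z|)$. Hence $\Ex\int|F\rho_{y+z}|\dd x\leq C$ for $|z|\leq c$, uniformly in $j$. By the theorems of Fubini and Morera, the smooth hyperobjectives extend to uniformly bounded holomorphic functions on a fixed convex complex neighbourhood of $Q$. For continuous $F$ they converge to $h_K$ on $Q$, so Montel's theorem gives an extension of $h_K$ with the same bound. Montel's theorem also shows that this conclusion is preserved under pointwise limits of losses with a common growth bound. It therefore holds for Borel losses.

(b) Mollification preserves both hypotheses. Replacing $y$ by $y+\ii\zeta$ adds to $w_y$ an imaginary vector of norm at most $G|\zeta|/\kappa(K)$. This accounts for the first term in \eqref{eq:tube}. The determinant is multiplied by $\det(I+\ii A)$, where
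\[
A=\sum_ia_iB_i,\qquad a_i=\zeta_i/y_i,\qquad B_i=y_iM_y^{-1/2}\nabla^2r_i\,M_y^{-1/2}.
\]
We have $B_i\succeq0$, $\sum_iB_i\preceq I$ and $\rank B_i\leq\nu$. Since $\tr(B_iB_l)\geq0$,
\[
2\log|\det(I+\ii A)|\leq\tr A^2\leq\sum_{i,l}a_i^2\tr(B_iB_l)\leq\sum_ia_i^2\tr B_i\leq\nu\sum_ia_i^2.
\]
Integrate the resulting bound on $|\rho_{y+\ii\zeta}|$ against $|F|$, and pass to the limit as in (a).
\end{proof}

\begin{remark}
For weights $y_i\geq a$, put $\eta^{-2}=G^2/(\sigma\kappa(K))^2+\nu/a^2$. The growth $\exp(|\zeta|^2/(2\eta^2))$ allowed by \eqref{eq:tube} is that of a Gaussian convolution of radius $\eta$, the operation used in \cite{SWL}. If $\Ex|F|\leq B$ on $[a,\infty)^n$, Cauchy's estimates give $|\partial_e^kh_K|\leq2B\,k!\,\eta^{-k}$ on $[2a,\infty)^n$, for all unit vectors $e$. For two-dimensional total variation denoising with one weight per pixel, $\eta^{-2}=8/\sigma^2+2/a^2$, whatever the size of the image.
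\end{remark}

\section{Explicit complexity and global optimality}\label{sec:complexity}
Let the loss have type $1$, and let $\varphi$ be closed, convex and proper, with domain in a box $Q\subset\Y$. We use the inexact oracle of \cite{SWL}. A call at $y$ draws a fresh sample and returns $F(x^\beta(y),X)$, where
\[
\big(\Ex|x^\beta(y)-x^*(y)|^{2q+2}\big)^{1/(2q+2)}\leq\beta\leq1.
\]
Different calls are independent. The method below is classical polynomial interpolation, and its guarantee comes from the regularity theorems.

\begin{algorithm}[h]
\caption{Derivative-free interpolation method}\label{alg}
\begin{algorithmic}
\Require Degree $D$, batch size $S$, odd number of batches $L$, accuracy $\beta$.
\For{each of the $(D+1)^n$ tensor Chebyshev nodes of $Q$}
\State Compute $L$ averages of $S$ oracle calls each, and record their median.
\EndFor
\State Interpolate the recorded values by a polynomial $\hat h$ of degree at most $D$ in each variable.
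\State Return a global minimizer $\hat y$ of $\hat h+\varphi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:complexity}
Let $k\eqdef\lfloor(m-n)/2\rfloor\geq4$. For almost every $K$ and all $\eps,\gamma\in(0,\frac12)$, the inputs of Algorithm~\ref{alg} can be chosen so that, with probability at least $1-\gamma$,
\[
\Psi(\hat y)-\min\Psi\leq\eps\qquad\text{and}\qquad\dist\big(0,\nabla h_K(\hat y)+\partial\varphi(\hat y)\big)\leq\eps,
\]
and the number of lower level solves is
\[
O\Big(\eps^{-2-\frac{n+6}{k-3}}\log\frac1{\eps\gamma}\Big).
\]
Under the hypotheses of Theorem~\ref{th:injective}(a), the same guarantee holds for every injective $K$, with no condition on $k$, using $O(\eps^{-2}\log^{n+6}(1/\eps)\log(1/(\eps\gamma)))$ solves.
\end{theorem}
\begin{proof}
We use three facts about polynomials of degree at most $D$ in each variable on $Q$ \cite{Timan}.
\begin{itemize}
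\item The best uniform approximation error is $O(E_D)$, with $E_D=D^{-k}$ for $C^k$ functions and $E_D=\exp(-cD)$ for analytic functions.
\item The $C^1$ norm of such a polynomial is at most $CD^2$ times its uniform norm.
\item Its uniform norm is at most $C\log^n(D+1)\leq CD$ times its largest absolute value at the nodes.
\end{itemize}
By Theorems~\ref{th:main} and~\ref{th:injective}, the first fact applies to $h_K$. Let $u_D$ be a best approximation. Telescoping over the degrees $2^lD$ and using the second fact gives $\|h_K-u_D\|_{C^1}\leq CD^2E_D$.

By Assumption~\ref{ass:loss} and H\"older's inequality, each batch average has root mean square error at most $C(S^{-1/2}+\beta)$. By the inequalities of Chebyshev and Hoeffding, the error of a median exceeds twice this bound with probability at most $\exp(-L/8)$. Choose $L\geq8\log((D+1)^n/\gamma)$. Applying the last two facts to $\hat h-u_D$, we obtain, with probability at least $1-\gamma$,
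\[
\|\hat h-h_K\|_{C^1(Q)}\leq CD^3\big(E_D+S^{-1/2}+\beta\big).
\]
This is at most $\eps/2$ for suitable $S\asymp D^6\eps^{-2}$ and $\beta\asymp\eps D^{-3}$, with $D\asymp\eps^{-1/(k-3)}$ or $D\asymp\log(1/\eps)$, respectively. The uniform bound gives the first guarantee. The gradient bound and $0\in\nabla\hat h(\hat y)+\partial\varphi(\hat y)$ give the second. The number of solves is $(D+1)^nSL$.
\end{proof}

For example, with three hyperparameters and $200$ measurements the exponent is below $2.1$, and no Goldstein radius appears. The Lipschitz theory uses $O(\delta^{-1}\eps^{-3})$ solves for a local and relaxed guarantee \cite{KS,LTY}. This comparison concerns a fixed problem as $\eps\to0$. Our constants, including those in the inputs of the algorithm, depend on the problem and may be very large. We also count only lower level solves, and not the work of minimizing the explicit surrogate.

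\begin{remark}
At least $c\eps^{-2}$ samples are necessary, for any $K$. Take $R_y(x)=\frac12|x|^2-yx_1$, $b=0$, $\varphi=\iota_{[1,2]}$, $X\in\{\pm e_1\}$ and $F=x_1X_1$. Then $h_K$ is affine with slope $c_K\Ex X_1$, where $c_K=e_1^\top(K^\top K+I)^{-1}e_1>0$. An $\eps$-minimizer distinguishes the two cases $\Ex X_1=\pm3\eps/c_K$. This amounts to testing a coin with bias of order $\eps$.
\end{remark}

\section{Conclusion}
For almost every forward operator, each noisy measurement adds half a derivative to the hyperobjective, and no more can be guaranteed. This holds however non-smooth the individual reconstructions are. Several questions remain open.
\begin{itemize}
\item \emph{Structured operators.} Theorem~\ref{th:main} does not decide whether a given sampling mask or sparse-angle Radon transform is exceptional for a given regularizer. It applies to these systems after a generic perturbation, or after adding generic rows (Remark~\ref{rem:extra}).
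\item \emph{Specific losses.} The loss in Theorem~\ref{th:sharp}(a) is oscillatory. We have not determined the optimal exponent for the squared error alone, nor whether the endpoint of Theorem~\ref{th:main} is attained.
\item \emph{Constants.} An analogue of \eqref{eq:tube} for underdetermined operators would show at what scale the smoothness becomes useful in computations.
\end{itemize}

\appendix
\section{Technical Proofs}
\subsection{Proof of Lemma~\ref{lem:approx}}\label{app:approx}
Let $u_j(x)=\min_v\{r_0(v)+\frac j2|v-x|^2\}$ be the Moreau envelope of $r_0$. It is convex, has a $j$-Lipschitz gradient, and increases to $r_0$. If $r_0$ is $\lambda$-strongly convex, then $u_j$ is $\lambda/(1+\lambda)$-strongly convex. Define $r_0^j,r_1^j,\dots,r_n^j$ by convolving $u_j,r_1,\dots,r_n$ with one even smooth probability density supported in the ball of radius $1/j$. Then
\[
u_j\leq r_0^j\leq u_j+\tfrac1{2j},\qquad r_i\leq r_i^j\to r_i\quad(i\geq1).
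\]
Convolution preserves strong convexity, and the weights are bounded below on $Q$. This proves (a).

A convex function of quadratic growth has subgradients of linear growth, which gives the first part of (b). Fix $\bar x\in\dom r_0$. The inequalities above give $R_y^j(\bar x)\leq C$ and $R_y^j(x)\geq c|x|^2-C$. Comparing the objective at $x^j$ and at $\bar x$ yields
\[
\tfrac12|d-Kx^j|^2+c|x^j|^2-|b||x^j|\leq CT^2,
\]
which proves the second part. Without strong convexity we still have $R_y^j(x)\geq-C(1+|x|)$. For fixed injective $K$, the quadratic term is then supplied by $|Kx-d|^2\geq\frac12\kappa(K)^2|x|^2-|d|^2$.

For (c), let $\mathcal E$ and $\mathcal E_j$ be the original and the smooth lower level objectives. Let $\mathcal E^{(l)}$ be $\mathcal E$ with $r_0$ replaced by $u_l$. It is continuous, and $\mathcal E^{(l)}\leq\mathcal E_j$ for $j\geq l$. So every cluster point $\hat x$ of the bounded sequence $(x^j)$ satisfies
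\[
\mathcal E^{(l)}(\hat x)\leq\limsup_j\mathcal E_j(x^j)\leq\lim_j\mathcal E_j(x^*)=\mathcal E(x^*).
\]
Letting $l\to\infty$ shows that $\hat x$ is the unique minimizer $x^*$. \qed

\subsection{Proof of Lemma~\ref{lem:density}}\label{app:density}
Fix $\by$ and write $V=V_\by(\bx)$. For $U\in\R^{N\times\ell}$, add the $a$-th column of $U$ to $b^a$. Let $\bx_U$ and $P_U$ be the resulting solutions and residuals. They are characterized by $V-K^\top P=U$ and $p^a=d^a-Kx^a$, and they depend continuously on $(U,K,\bd)$.

Put $J(\bx,K)=\prod_a\det(K^\top K+\nabla^2R_{y^a}(x^a))$. Let $\psi(\bx,P,K)$ be continuous with compact support in $\{\rank P=\ell\}$. Define
\begin{align*}
I_1(U)&=\int\psi(\bx_U,P_U,K)\dd K\dd\bd,\\
I_2(U)&=\int\psi(\bx,P,K^U)\,J(\bx,K^U)\det(P^\top P)^{-N/2}\dd\bx\dd P\dd W,
\end{align*}
where $K^U=P(P^\top P)^{-1}(V-U)^\top+O(P)W$. Both integrands are continuous in $U$, bounded, and supported in bounded sets that do not depend on $U$. So $I_1$ and $I_2$ are continuous.

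For fixed $(K,\bd)$, the map $\bx\mapsto U$ is the gradient of a strongly convex $C^2$ function. It is therefore a diffeomorphism, and its Jacobian determinant is $J$. Change variables from $U$ to $\bx$, and then translate $\bd$ to $P$. For continuous compactly supported $\chi$, this gives
\[
\int\chi I_1\dd U=\int\chi(V-K^\top P)\,\psi(\bx,P,K)\,J(\bx,K)\dd\bx\dd P\dd K.
\]
For fixed $(\bx,P)$, the map $K\mapsto(P^\top K,O(P)^\top K)$ multiplies each of the $N$ columns of $K$ by a square matrix with absolute determinant $\det(P^\top P)^{1/2}$. Changing variables from $K$ to $(U,W)$ thus turns the right side into $\int\chi I_2\dd U$. By continuity, $I_1(0)=I_2(0)$.

This is an equality of Radon measures on $\{\rank P=\ell\}$, so it extends to nonnegative Borel $\psi$. By Lemma~\ref{lem:small}, whose proof does not use the present lemma, $\rank P=\ell$ almost surely. To finish, take $\psi=f(\bx,P,O(P)^\top K)\,\pi(K,(Kx^a+p^a)_a)$ with an arbitrary Borel $f\geq0$. \qed

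\section{Optimality of the regularity theorems}
\subsection{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}
In both parts, $X=b=0$ and $g=0$. Write $x=(x_1,x')\in\R\times\R^{N-1}$.

\paragraph{Part (a).}
Take $R_y(x)=\frac12|x'|^2+\frac y2|x|^2$, and put $\Lambda(x)=\log(|x_1|/|x'|)$. Let $\chi_0$ be smooth, zero on $(-\infty,0]$ and positive on $(0,\infty)$, with $\chi_0$ and $\chi_0'$ bounded. Define
\[
F(x)=|x'|^\alpha\,\chi_0(\Lambda(x))\sum_{l\geq1}l^{-2}2^{-\alpha l}\cos\big(2^l\Lambda(x)\big),
\]
with $F=0$ if $x_1=0$ or $x'=0$. For $\alpha=0$ this function is bounded. For $\alpha=1$ it is Lipschitz, because the series has a bounded derivative in $\Lambda$ and $|\nabla\Lambda|\leq2/|x'|$ where $\Lambda\geq0$.

For almost every $K$, the range $E$ of $K^\top$ has dimension $m$, and the projection of $e_1$ onto $E$ equals $\tau\theta_0$ with $|\theta_0|=1$ and $0<\tau<1$. Fix such a $K$, and use the smooth coordinate $u=\log(1+1/y)\in(0,\infty)$. The vector
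\[
v=K^\top p=\sigma K^\top\big(I+K(\nabla^2R_y)^{-1}K^\top\big)^{-1}Z
\]
is a centred nondegenerate Gaussian on $E$, with covariance smooth in $u$. By \eqref{eq:KKT}, $x^*=(v_1/y,\,v'/(1+y))$. Hence $\Lambda(x^*)=\Lambda(v)+u$. In polar coordinates, with $\mathbb S$ the unit sphere of $E$,
\[
h_K=\sum_{l\geq1}l^{-2}2^{-\alpha l}\int_{\mathbb S}a(\theta,u)\,\chi_0(\Lambda(\theta)+u)\cos\big(2^l(\Lambda(\theta)+u)\big)\dd\theta,
\]
where $a$ is smooth, positive and even in $\theta$. On $\mathbb S$,
\[
\Lambda(\theta)=\frac12\log\frac{\tau^2\langle\theta,\theta_0\rangle^2}{1-\tau^2\langle\theta,\theta_0\rangle^2}.
\]
Away from the equator $\theta\perp\theta_0$, its only critical points are the nondegenerate maxima $\pm\theta_0$.

Choose a nonzero $\chi\in C_c^\infty(0,\infty)$ with $\chi\geq0$, supported where $\Lambda(\theta_0)+u>0$. The function $A(\theta,u)=\chi(u)a(\theta,u)\chi_0(\Lambda(\theta)+u)$ is smooth and vanishes near the equator. Consider $J(\lambda)=\int\chi h_K\exp(-\ii\lambda u)\dd u$ at $\lambda=2^j$, and expand each cosine into two exponentials. All resulting terms but one oscillate in $u$ with frequency $|\pm2^l-2^j|\geq2^{j-1}$. Integration by parts shows that their sum is $O(2^{-jr})$ for every $r$. Therefore
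\[
J(2^j)=\frac{2^{-\alpha j}}{2j^2}\int_{\mathbb S}\exp\big(\ii2^j\Lambda(\theta)\big)\Big(\int A(\theta,u)\dd u\Big)\dd\theta+O(2^{-jr}).
\]
By stationary phase \cite[Ch.~VIII]{Stein}, each maximum contributes a nonzero leading term of order $2^{-j(m-1)/2}$. The two terms are equal by symmetry. Thus, for large $j$,
\[
|J(2^j)|\geq cj^{-2}\,2^{-j\left(\frac{m-1}2+\alpha\right)}.
\]
The Fourier transform of a compactly supported $H^s$ function is $O(|\lambda|^{-s})$. So $\chi h_K\notin H^s$ for $s>\frac{m-1}2+\alpha$.

\paragraph{Part (b).}
Let $r_0(x)=\frac12|x|^2+x_1$ on the ray $\{x_1\geq0,\ x'=0\}$ and $r_0=\infty$ elsewhere. Let $r_1(x)=-x_1$. If $v$ is the first column of $K$ and $y=1+t$, then
\[
x_1^*=\frac{(\sigma\langle v,Z\rangle+t)_+}{1+|v|^2}.
\]
Put $w=(1+|v|^2)^{-\alpha}$ and $f(t)=\Ex[w\,(\sigma\langle v,Z\rangle+t)_+]$. For $\alpha=1$, the loss $|x-X|$ gives $\bar h(1+t)=f(t)$. For $\alpha=0$, the loss $\one\{x\neq X\}$ gives $\bar h(1+t)=f'(t)$. So it suffices to show that $f$ is not $C^{m+1}$ near $0$.

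Let $\psi(\lambda)=\Ex[w\exp(-\sigma^2\lambda^2|v|^2/2)]$. The density of $v$ is positive at the origin, so $\psi(\lambda)\geq c\lambda^{-m}$ for $\lambda\geq1$. The identity $|z|=\frac2\pi\int_0^\infty(1-\cos\lambda z)\lambda^{-2}\dd\lambda$ gives
\[
f(t)=\frac t2\psi(0)+\frac1\pi\int_0^\infty\frac{\psi(0)-\psi(\lambda)\cos\lambda t}{\lambda^2}\dd\lambda.
\]
Let $2l>m+1$ and $0<t<1$. Restricting the integral below to $[1/t,2/t]$, we find
\[
|\Delta_t^{2l}f(-lt)|=\frac1\pi\int_0^\infty\big(2\sin(\lambda t/2)\big)^{2l}\,\frac{\psi(\lambda)}{\lambda^2}\dd\lambda\geq ct^{m+1}.
\]
For a $C^{m+1}$ function, Taylor's formula would make the left side $o(t^{m+1})$. \qed

\subsection{Proof of Theorem~\ref{th:universal}}\label{app:universal}
Choose orthonormal coordinates in which a subspace $E\cong\R^n\times\R$ of $\ker K$ is spanned by the first $n+1$ basis vectors. For a large constant $B$, put $u(y)=(B+f(y)-|y|^2)^{1/2}$ on $Q$. Its Lipschitz constant $\lambda$ tends to $0$ as $B\to\infty$. Extend $u$ to $\R^n$ with the same constant.

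We use the classical lifting of a boundary trace, $\psi(y,t)=t\,\Ex u(y+tU)$ with $U\sim\mathsf N(0,I_n)$. Gaussian integration by parts gives
\[
\nabla_y\psi=\Ex[u(y+tU)\,U],\qquad\frac{\partial\psi}{\partial t}=\Ex\big[u(y+tU)(1+|U|^2-n)\big].
\]
So $\nabla\psi$ is $C_n\lambda$-Lipschitz and $\nabla\psi(y,0)=(0,u(y))$. Take $B$ so large that $C_n\lambda\leq\frac12$. Then $w=\frac12|\cdot|^2+\psi$ is convex on $E$ with a $\frac32$-Lipschitz gradient, and its convex conjugate $w^*$ is strongly convex.

Let $r_0=w^*$ on $E$ and $r_0=\infty$ elsewhere. Let $r_i(x)=-x_i$ for $i=1,\dots,n$, and let $g=0$ and $X=b=0$. The fidelity term is constant on $E$, so
\[
x^*(y)=\nabla w(y,0)=(y,u(y)).
\]
Hence $h_K(y)=|y|^2+u(y)^2=B+f(y)$ on $Q$. \qed

\end{document}
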